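# Convergence of Newton's method and breakdown of the iteration for complex algebraic equations

Claude

*Autonomous unpublished manuscript*

For every system of complex Laurent polynomials on $(\mathbb C^*)^n$, Newton's method is shown to converge on an open ball about a simple zero as soon as it is well defined there. This determines the exact convergence radius of the individual system, with no Lipschitz constant and no hypothesis on the second derivative. It yields explicit two-sided estimates of the radius, an error bound on the whole convergence ball, a converse to Smale's $\gamma$-theorem and an algorithm for the radius. The same principle is proved for the Weierstrass method, and for polynomial systems on $\mathbb C^n$ unless the Jacobian determinant is constant on a curve through the zero. For every entire system, convergence from all starting points to a simple zero forces termination within $n$ steps.

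## 1. Introduction

Let $x^*$ be a simple zero of a map $f$, and let Newton's iteration

$$x_{k+1}=N(x_k)=x_k-f'(x_k)^{-1}f(x_k),\qquad k=0,1,\dots,\tag{1.1}$$

be started near $x^*$. Write $r$ for the radius of the largest open ball $B(x^*,r)$ from every point of which (1.1) is defined and converges to $x^*$.

Traub & Woźniakowski (1979) and Wang (1980) obtained the radius $2/(3L)$ from a Lipschitz constant $L$ of $f'(x^*)^{-1}f'$. For analytic maps, Smale (1986) obtained $(5-\sqrt{17})/(4\gamma)$, where

$$\gamma=\sup_{j\ge2}\big\|f'(x^*)^{-1}f^{(j)}(x^*)/j!\big\|^{1/(j-1)}.$$

Wang (2000) derived both from Lipschitz conditions with an $L$ average; see also Ferreira (2009). These radii concern the worst equation in a class. For a given equation they are only lower bounds for $r$, and the accompanying error estimates say nothing about the rest of the ball.

It is not evident that $r$ can be determined at all. Julia sets and basins of analytic systems may be noncomputable (Braverman & Yampolsky, 2006; Graça & Zhong, 2015), and simple questions about polynomial orbits are undecidable (Moosbrugger, 2026).

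One upper bound is obvious. Let $r_k$ be the distance from $x^*$ to the starting points for which one of $x_0,\dots,x_k$ lies outside the domain or has a singular derivative. Then $r\le r_k$. We show that for complex Laurent systems this breakdown is the only obstruction. For $n$ equations of degree $d$, in the sense of Section 2,

$$r_k\left(\frac{r_k}{4\|x^*\|(3nd)^k}\right)^{1/(2^k-1)}\le r\le r_k,\qquad k\ge1.\tag{1.2}$$

Thus cycles, escape to infinity and convergence to other zeros cannot occur in a ball free of breakdown. No nondegeneracy beyond the simplicity of $x^*$ is required: $f''(x^*)$ may vanish, and $N$ may collapse whole subvarieties to $x^*$.

In one variable the qualitative statement is classical and comes from Montel's theorem (Milnor, 2006). In several variables the usual substitute is Kobayashi hyperbolicity (Fornæss & Sibony, 1994). Newton's dynamics has been studied in detail for two quadratic equations (Hubbard & Papadopol, 2008) and for the Weierstrass method (Reinke *et al.*, 2023). Our argument uses no normal families. It compares the exponential growth of the degree of $N^k$ with the doubly exponential decay of the error. The device of estimating a zero-free polynomial through the power sums of its reciprocal roots is old; compare Lindwart & Pólya (1914).

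Section 3 proves (1.2) and a converse to Smale's theorem. Section 4 treats arbitrary connected open sets and polynomial systems on $\mathbb C^n$. Section 5 bounds $r$ for every holomorphic system whose iteration does not terminate. For the exceptional polynomial systems of Section 4 the principle can fail. There we decide whether $r$ is finite and bound it, but we do not determine it.

## 2. Breakdown of the iteration and the hyperplane condition

Points of $\mathbb C^n$ are written $x=(\xi_1,\dots,\xi_n)$, and the norm is Euclidean. A *rational system of degree $d$* is a map $f=p/q$, where $p:\mathbb C^n\to\mathbb C^n$ and $q:\mathbb C^n\to\mathbb C$ are polynomials of degree at most $d$. Its domain is $\{q\ne0\}$, whether or not the fraction is reduced. It is a *polynomial system* if $q=1$. It is a *Laurent system* if $q$ is a monomial divisible by $\xi_1\cdots\xi_n$, so that the domain is $(\mathbb C^*)^n$.

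A point is *regular* if it lies in the domain and $f'$ is invertible there, and *singular* otherwise. Put

$$M=qp'-pq',\qquad \Delta=q\det M,\qquad P=x\Delta-q^2\operatorname{adj}(M)\,p,$$

where $q'$ is a row vector. Since $f'=M/q^2$, the singular points are the zeros of $\Delta$, and $N=P/\Delta$. The degrees of $P$ and $\Delta$ are at most $2nd+d-n+1$, and hence at most

$$D=3nd.$$

Throughout, $x^*$ is a simple zero, that is, a regular point with $f(x^*)=0$. As $N'(x^*)=0$,

$$N^k(x)-x^*=O\big(\|x-x^*\|^{2^k}\big)\qquad(x\to x^*).\tag{2.1}$$

The *convergence domain* $\mathcal A$ consists of the points whose iterates are all regular and tend to $x^*$. It is open, and convergence is uniform on its compact subsets. Let $S_k$ be the closed set of points $x_0$ for which one of $x_0,\dots,x_k$ is singular, and put $r_k=\operatorname{dist}(x^*,S_k)$. Then

$$r_0\ge r_1\ge\dots\ge r>0.$$

We say that $f$ satisfies the *hyperplane condition* at $x^*$, with a finite constant $\kappa\ge r_0$, if there are affine functions $\ell_1,\dots,\ell_s$, none vanishing at a regular point, such that

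$$\|y-x^*\|\le\kappa\max_j\left|\frac{\ell_j(y)}{\ell_j(x^*)}-1\right|\qquad\text{for every }y\text{ in the image of }N.\tag{2.2}$$

This holds for some $\kappa$ whenever the singular set contains $n$ hyperplanes with independent normals. Every Laurent system satisfies it with $\ell_j=\xi_j$ and $\kappa=\|x^*\|$. Here $\kappa\ge r_0$ because the origin is singular.

**LEMMA 2.1** Let $h$ be a polynomial of degree $e$ which vanishes at no regular point. Suppose that $a+tv\notin S_k$ for $|t|<R$. Then on this disc $h(N^k(a+tv))=A(t)/B(t)$, where $A$ and $B$ are polynomials of degree at most $eD^k$ without zeros in the disc.

*Proof.* Put $X_0=a+tv$, $Y_0=1$ and

$$X_{j+1}=Y_j^D\,P(X_j/Y_j),\qquad Y_{j+1}=Y_j^D\,\Delta(X_j/Y_j).$$

Then $X_j$ and $Y_j$ are polynomials in $t$ of degree at most $D^j$. By induction, $Y_j\ne0$ and $x_j=X_j/Y_j$ on the disc for $j\le k$. Take $B=Y_k^e$ and $A=Y_k^e\,h(X_k/Y_k)$. The latter has no zero in the disc because $x_k$ is regular. □

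**LEMMA 2.2** Let $g=A/B$, where $A$ and $B$ have degree at most $m$ and no zeros in $|t|<1$. Suppose that $g(t)=1+O(t^\nu)$ with $\nu\ge1$. Then, for $s=|t|^\nu<1$,

$$|g(t)-1|\le(1-s)^{-2m}-1.\tag{2.3}$$

If $4ms\le1$, the right-hand side is at most $4ms$.

*Proof.* Let $\alpha_i$ and $\beta_i$ be the roots of $A$ and $B$. All have modulus at least 1, and

$$\log g(t)=\sum_{j\ge1}\frac{t^j}{j}\Big(\sum_i\beta_i^{-j}-\sum_i\alpha_i^{-j}\Big).$$

The terms with $j<\nu$ vanish. Grouping the others into blocks $l\nu\le j<(l+1)\nu$ gives

$$|\log g(t)|\le2m\sum_{j\ge\nu}\frac{|t|^j}{j}\le2m\sum_{l\ge1}\frac{s^l}{l}=-2m\log(1-s).$$

Now (2.3) follows from $|e^z-1|\le e^{|z|}-1$. The last assertion follows from $(1-s)^{2m}\ge1-2ms$. □

## 3. The exact convergence ball

**THEOREM 3.1** Suppose that the rational system $f$ satisfies the hyperplane condition at $x^*$ with constant $\kappa$. Then $r=\lim r_k$, and for $k\ge1$

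$$r_k\left(\frac{r_k}{4\kappa D^k}\right)^{1/(2^k-1)}\le r\le r_k.\tag{3.1}$$

Moreover, if $\theta=\|x_0-x^*\|/r<1$, then

$$\|x_k-x^*\|\le\kappa\Big(\big(1-\theta^{2^k}\big)^{-2D^k}-1\Big),\qquad k=1,2,\dots.\tag{3.2}$$

In particular,

$$\|x_k-x^*\|\le4\kappa D^k\theta^{2^k}\qquad\text{whenever }4D^k\theta^{2^k}\le1.\tag{3.3}$$

For each $k\ge1$, both error estimates also hold with $\theta=\|x_0-x^*\|/r_k<1$.

*Proof.* Fix $k\ge1$, a unit vector $v$ and an index $j$, and put

$$g(t)=\ell_j\big(N^k(x^*+tr_kv)\big)/\ell_j(x^*).$$

By Lemma 2.1 and (2.1), Lemma 2.2 applies with $m=D^k$ and $\nu=2^k$. Together with (2.2) it gives (3.2) and (3.3) for $\theta=\|x_0-x^*\|/r_k$. The bounds increase with $\theta$, so $r_k$ may be replaced by any smaller radius, for instance by $r$ or by $r_\infty=\lim r_k$.

Let $x_0\in B(x^*,r_\infty)$ and $\theta=\|x_0-x^*\|/r_\infty$. All iterates of $x_0$ are regular. Since $D^k\theta^{2^k}\to0$, they converge to $x^*$ by (3.3). Hence $r=r_\infty$.

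To prove (3.1), define $\theta_k>0$ by $4\kappa D^k\theta_k^{2^k}=r$. As $r\le\kappa$, estimate (3.3) applies on $B(x^*,\theta_kr_k)$. It shows that $N^k$ maps this ball into $B(x^*,r)\subset\mathcal A$. Therefore $\theta_kr_k\le r$, that is,

$$(r_k/r)^{2^k}\le4\kappa D^k/r.\tag{3.4}$$

Division by $r_k/r$ gives (3.1). □

The next theorem shows that Smale's lower bound of order $1/\gamma$ has a counterpart of order $1/\sqrt\gamma$.

**THEOREM 3.2** Under the hypothesis of Theorem 3.1, put $\rho_*=r_1^2/(8\kappa D)$. Then

$$\|N(x)-x^*\|\le\frac{\|x-x^*\|^2}{2\rho_*}\qquad\text{on }\overline B(x^*,\rho_*),\tag{3.5}$$

and $\gamma\le2/\rho_*$. Consequently, if $\gamma>0$,

$$\min\left\{r_0,\frac{5-\sqrt{17}}{4\gamma}\right\}\le r\le4\sqrt{\frac{\kappa D}{\gamma}}.\tag{3.6}$$

*Proof.* We have $\rho_*\le r_1/(8D)$. Hence (3.3), with $k=1$ and the radius $r_1$, gives (3.5).

Translate $x^*$ to the origin and put $F=f'(0)^{-1}f$. For $\|z_0\|\le\rho_*$, let $z(s)$ solve $\dot z=N(z)-z$ with $z(0)=z_0$. By (3.5), $\rho=\|z\|$ satisfies

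$$\dot\rho\le-\rho\left(1-\frac{\rho}{2\rho_*}\right).$$

Thus the solution stays in the ball for all $s\ge0$. The function $\psi=\rho/(1-\rho/(2\rho_*))$ satisfies $\dot\psi\le-\psi$, so $\|z(s)\|\le2\rho_*e^{-s}$.

Since $\dot z=-F'(z)^{-1}F(z)$, we also have $F(z(s))=e^{-s}F(z_0)$. Using $F(z)=z+O(\|z\|^2)$, we obtain

$$\|F(z_0)\|=\lim_{s\to\infty}e^s\|z(s)\|\le2\rho_*.$$

Cauchy's inequality now gives $\|F^{(j)}(0)v^j/j!\|\le2\rho_*^{1-j}$ for unit vectors $v$. The norm of a symmetric multilinear map on a Euclidean space is attained on the diagonal (Banach, 1938). Therefore $\gamma\le2/\rho_*$.

As $r\le r_1$, the upper bound in (3.6) follows. The lower bound is Smale's theorem (see Wang, 2000, Corollary 6.3), restricted to a ball in the domain. □

## 4. The convergence domain

We now replace the ball by a connected open set, which need not contain $x^*$. Let $\Omega$ be the complement of the closure of $\bigcup_kS_k$. It is the largest open set on which Newton's method never breaks down, and it contains $\mathcal A$.

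**LEMMA 4.1** Let $f$ be any rational system, and let $U$ be a connected component of $\Omega$ which meets $\mathcal A$. If the polynomial $h$ vanishes at no regular point, then $h\circ N^k\to h(x^*)$ locally uniformly on $U$.

*Proof.* Put $g_k=h\circ N^k/h(x^*)$. Let $U'$ be the set of points of $U$ having a neighbourhood on which

$$|g_k-1|\le\exp(-c2^k)\tag{4.1}$$

for some $c>0$ and all large $k$. This set is open, and it contains $U\cap\mathcal A$ by quadratic convergence. It remains to prove that it is closed in $U$.

Let $b\in U$ be a limit point of $U'$. Choose $\rho>0$ with $B(b,5\rho)\subset U$, a point $a\in U'\cap B(b,\rho)$, and $\varepsilon\in(0,\rho)$ such that (4.1) holds on $\overline B(a,\varepsilon)$. For a unit vector $v$ and large $k$, let

$$\varphi_k(t)=\log g_k(a+tv),\qquad|t|<4\rho,$$

with the principal value at $t=0$. Then $|\varphi_k|\le2\exp(-c2^k)$ for $|t|\le\varepsilon$.

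By Lemma 2.1, $\varphi_k(t)-\varphi_k(0)$ is a sum of at most $2eD^k$ terms $\pm\log(1-t/\alpha)$, where $e=\deg h$ and $|\alpha|\ge4\rho$. Hence $|\varphi_k|\le1+3eD^k$ for $|t|\le3\rho$. Hadamard's three circles theorem gives

$$|\varphi_k(t)|\le\big(2\exp(-c2^k)\big)^{\lambda}(1+3eD^k)^{1-\lambda},\qquad|t|\le2\rho,$$

where $\lambda=\log(3/2)/\log(3\rho/\varepsilon)>0$.

This bound is independent of $v$. So (4.1), with $c\lambda/2$ in place of $c$, holds on $B(a,2\rho)$ for large $k$. This ball contains $b$, and thus $b\in U'$. □

**THEOREM 4.2** Suppose that $f$ satisfies the hyperplane condition at $x^*$. Then $\mathcal A$ is a union of connected components of $\Omega$. In other words, if Newton's method never breaks down on a connected open set and converges to $x^*$ from one of its points, then it does so from all of them. Every boundary point of $\mathcal A$ lies in the closure of $\bigcup_kS_k$.

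*Proof.* Apply Lemma 4.1 to each $\ell_j$ and use (2.2). □

A polynomial system on $\mathbb C^n$ need not have any singular hyperplane. Here $\Delta=\det f'$, and we consider

$$W=\{x_0:\ \det f'(x_k)=\det f'(x^*)\text{ for all }k\ge0\}.$$

On the level set $\Delta=\Delta(x^*)$, the map $N$ coincides with the polynomial map $P/\Delta(x^*)$. Hence $W$ is an algebraic set. Either $x^*$ is isolated in $W$, or $W$ contains an algebraic curve through $x^*$.

**THEOREM 4.3** Let $f$ be a polynomial system for which $x^*$ is isolated in $W$. Then the conclusions of Theorem 4.2 hold, and $r=\lim r_k$. Moreover, there are an integer $m\ge0$ and numbers $\delta>0$, $\eta\in(0,1]$ such that, with $C_k=4D^{k+m+1}/\eta$,

$$C_k^{-1/2^k}\,r_{k+m}\le r\le r_{k+m},\qquad k\ge0,\tag{4.2}$$

and

$$\|x_k-x^*\|\le\delta\,C_k\left(\frac{\|x_0-x^*\|}{r}\right)^{2^k}\tag{4.3}$$

whenever the right-hand side of (4.3) is less than $\delta$.

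*Proof.* Choose $\delta$ so that $\overline B(x^*,\delta)$ consists of regular points, meets $W$ only at $x^*$, and satisfies

$$\|N(x)-x^*\|\le\tfrac12\|x-x^*\|\qquad\text{on }\overline B(x^*,\delta).\tag{4.4}$$

By compactness of the sphere there are $m$ and $\eta\in(0,1]$ with

$$\max_{0\le j\le m}\left|\frac{\Delta(N^j(x))}{\Delta(x^*)}-1\right|\ge\eta\qquad\text{for }\|x-x^*\|=\delta.\tag{4.5}$$

Let $K$ be a compact path in $\Omega$ with one end in $\mathcal A$. By Lemma 4.1 and (4.5), for large $k$ the connected set $N^k(K)$ does not meet the sphere. It also contains a point inside the sphere. Hence $N^k(K)\subset B(x^*,\delta)$, and $K\subset\mathcal A$. This proves the conclusions of Theorem 4.2.

Next, $\Delta$ is not constant, since $W\ne\mathbb C^n$. So all $r_k$ are finite. Put $R=C_k^{-1/2^k}r_{k+m}$. For $x_0\in B(x^*,R)$ and $k\le j\le k+m$, Lemmas 2.1 and 2.2 give

$$\left|\frac{\Delta(x_j)}{\Delta(x^*)}-1\right|\le4D^{j+1}\left(\frac{\|x_0-x^*\|}{r_{k+m}}\right)^{2^j}<\eta.$$

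Thus $N^k(B(x^*,R))$ contains $x^*$ and misses the sphere, so it lies in $B(x^*,\delta)$. This proves (4.2), and hence $r=\lim r_k$. Schwarz's lemma, with the order of vanishing (2.1), gives

$$\|x_k-x^*\|\le\delta\big(\|x_0-x^*\|/R\big)^{2^k}\qquad\text{on }B(x^*,R),$$

which implies (4.3). □

A sufficient condition can be read from the second derivative. Put

$$Q(v)=\tfrac12f'(x^*)^{-1}f''(x^*)(v,v),\qquad\tau(v)=\operatorname{tr}Q'(v),$$

and let $Q^j$ denote the $j$th iterate of $Q$.

**THEOREM 4.4** Suppose that the equations

$$\tau(v)=\tau(Q(v))=\dots=\tau(Q^{n-1}(v))=0\tag{4.6}$$

have only the solution $v=0$. Then $x^*$ is isolated in $W$. In the space of polynomial systems with $\deg f_i\le d_i$, where all $d_i\ge2$, every system outside a proper algebraic subset has this property at each of its zeros.

*Proof.* Taylor expansion gives $N(x^*+v)=x^*+Q(v)+O(\|v\|^3)$, and therefore

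$$\frac{\Delta(N^j(x^*+v))}{\Delta(x^*)}-1=\tau(Q^j(v))+O\big(\|v\|^{2^j+1}\big).$$

If $x^*+v_i\in W$ and $0\ne v_i\to0$, any limit point of $v_i/\|v_i\|$ is a nonzero solution of (4.6). This proves the first assertion.

For the second, take $Q(v)=v_1^2$ if $n=1$, and otherwise

$$Q(v)=(v_1^2+v_2^2,\ v_3^2,\ \dots,\ v_n^2,\ 0).$$

Then $\tau(v)=2v_1$. If $v_1=\dots=v_j=0$ with $1\le j<n$, the first coordinate of $Q^j(v)$ is $v_{j+1}^{2^j}$. Thus $f(x)=x+Q(x)$ satisfies the hypothesis at the origin.

By solving for the constant terms, the pairs $(f,x^*)$ with $f(x^*)=0$ are identified with an affine space of the same dimension as the space of systems. Suppose that $x^*$ is singular or that (4.6) has a nonzero solution. Then the pair annihilates the product of $\det f'(x^*)$ and the numerator of the resultant of (4.6). By the example, this product is not identically zero. The projection of its zero set to the space of systems therefore lies in a proper algebraic subset. □

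## 5. Convergence balls of infinite radius

This section needs neither rationality nor any condition on the singular set.

**THEOREM 5.1** Let $f$ be a holomorphic map from an open subset of $\mathbb C^n$ to $\mathbb C^n$ with a simple zero $x^*$. Let $K=\overline B(x^*,\delta)$ consist of regular points and satisfy (4.4). Unless $N^n\equiv x^*$ on $K$, there are an integer $0\le j<n$ and a ball $K'=\overline B(b,\varepsilon)\subset K$, with $\varepsilon>0$, such that

$$N^j\not\equiv x^*\text{ on }K,\qquad N^j(K')\subset N^{j+1}(K).\tag{5.1}$$

For any such $j$ and $K'$,

$$r\le\delta+4\delta^2/\varepsilon.\tag{5.2}$$

*Proof.* Take $x^*=0$, and suppose that $N^n\not\equiv0$. Let $m_j$ be the maximal rank of $N^j$ in the interior of $K$. Then $n=m_0\ge m_1\ge\dots\ge m_n\ge1$. Hence $m_j=m_{j+1}=m>0$ for some $j<n$.

Choose an interior point $a$ at which $N^{j+1}$ has rank $m$, and put $b=N(a)$. Then $N^j$ has constant rank $m$ near $b$. It therefore maps a neighbourhood of $b$ onto an $m$-dimensional manifold $Z$. Near $a$, the map $N^{j+1}$ is a submersion into $Z$. Its image contains a neighbourhood of $N^j(b)$ in $Z$, and (5.1) follows for small $\varepsilon$.

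Now let (5.1) hold, and suppose that (5.2) fails. Choose $R$ with $4\delta^2/\varepsilon<R<r-\delta$, and put

$$a_k=\max_{K'}\|N^k\|,\qquad b_k=\max_K\|N^k\|.$$

By (5.1), $a_k\le b_{k+1}$ for $k\ge j$. By (2.1) and (4.4), $b_{k+1}\le Cb_k^2$ for a constant $C$.

We have $K\subset\overline B(b,2\delta)$ and $\overline B(b,R)\subset\mathcal A$. For large $k$, $\|N^k\|\le1$ on $\overline B(b,R)$. The three circles theorem on the lines through $b$ then gives

$$b_k\le a_k^\lambda,\qquad\lambda=\frac{\log(R/(2\delta))}{\log(R/\varepsilon)}>\frac12.$$

Thus $a_k\le Ca_k^{2\lambda}$ for large $k$. Since $a_k\to0$ and $2\lambda>1$, we have $a_k=0$ for large $k$.

By the identity theorem, $a_k=0$ implies $b_k=0$. For $k>j$ this in turn implies $a_{k-1}=0$. Descending, we reach $b_j=0$, contrary to (5.1). □

**COROLLARY 5.2** Let $f:\mathbb C^n\to\mathbb C^n$ be entire, with a simple zero $x^*$. Then $r=\infty$ if and only if $f'$ is everywhere invertible and $x_n=x^*$ for every $x_0$.

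*Proof.* If $r=\infty$, then $f'$ is everywhere invertible and $N$ is entire. By Theorem 5.1, $N^n\equiv x^*$ near $x^*$, and hence everywhere. The converse is clear. □

## 6. The optimality of the estimates and of the hypotheses

**THEOREM 6.1** For Laurent systems, the base $\theta$ in (3.3) cannot be replaced by $c\theta$ with $c<1$. The upper bound in (3.6) is attained within a factor 24 by Laurent systems in two variables with arbitrarily large $d$ and $\gamma/d$. The number $n$ of steps in Corollary 5.2 cannot be reduced.

*Proof.* For $f(x)=1/x-1$ we have $x^*=r=1$ and $1-x_k=(1-x_0)^{2^k}$. The error is exactly $\theta^{2^k}$.

Next let $x^*=(1,1)$, $u=x-x^*$, $a\ge1$ and $m\ge1$. With $q=\xi_1\xi_2$, consider

$$f(x)=\Big(u_1,\ u_2+\sum_{j=1}^m\binom mj\frac{a^ju_1^{2j}}{2j-1}\Big).$$

The first Newton step leads to $(1,(1+au_1^2)^m)$. If this point is in the domain, the second leads to $x^*$. Hence $r=a^{-1/2}$. Also $\gamma=am$, $\kappa=\sqrt2$ and $D=12(m+1)\le24m$. Therefore

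$$4\sqrt{\kappa D/\gamma}\le4\sqrt{24\sqrt2}\;r<24r.$$

Finally, take the polynomial system $f_1=\xi_1$, $f_i=\xi_i+\xi_{i-1}^2$ for $i\ge2$. After $k$ steps the first $k$ coordinates vanish. The orbit of the first basis vector is $e_1,e_2,\dots,e_n,0$. □

The equality $r=\lim r_k$ depends on each of our standing hypotheses.

**EXAMPLE 1** It fails over the reals. Let $u=x-10$ and $f=23u-10u^3+3u^5$ on $\mathbb R\setminus\{0\}$. Then $f'=8+15(1-u^2)^2>0$. In the variable $u$, the Newton map is decreasing on $[-1,1]$, interchanges $\pm1$, and has zero derivative at these two points. Hence it maps $[-1-\varepsilon,1+\varepsilon]$ into itself for small $\varepsilon>0$. There is no breakdown in this interval, although it contains a cycle.

**EXAMPLE 2** It fails for transcendental maps. For $f(x)=e^x-1$ the iteration never breaks down, and $0$ is an isolated solution of $f'(x)=f'(0)$. Nevertheless $r\le2\pi$.

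**EXAMPLE 3** The hypothesis of Theorem 4.3 cannot be omitted. The polynomial system

$$f=\big(\xi_1+\xi_2^2,\ \xi_2+(\xi_1+\xi_2^2)^2\big)$$

has $\det f'\equiv1$, so $r_k=\infty$ for all $k$. At the origin $Q(v)=(v_2^2,v_1^2)$, so $N^2\not\equiv0$. Corollary 5.2 gives $r<\infty$.

## 7. Corollaries for particular equations

For Laurent systems, the proof of Theorem 3.1 estimates each coordinate separately. The coefficients then enter the error bound only through the position of $x_0$ in the ball.

**COROLLARY 7.1** Let $x^*$ be a simple zero of any Laurent system of degree $d$. Then (1.2) and Theorem 4.2 hold. If $\|x_0-x^*\|=\theta r$ with $\theta<1$, the relative error of each coordinate of $x_k$ is at most

$$4(3nd)^k\theta^{2^k}$$

whenever this number is at most 1.

**COROLLARY 7.2** Let $\zeta=(\zeta_1,\dots,\zeta_n)$, $n\ge2$, be the vector of roots of a monic polynomial with distinct roots, and let $\mu$ be their mean. Then Theorems 3.1, 3.2 and 4.2 hold at $\zeta$ for the Weierstrass (Durand–Kerner) method, with

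$$D=3n^2,\qquad\kappa=\Big(\sum_i|\zeta_i-\mu|^2\Big)^{1/2}.$$

In particular, the method converges on every open ball about $\zeta$ from which no two approximations ever collide.

*Proof.* The method is Newton's method for Viète's equations (Kerner, 1966). Their Jacobian determinant is $\pm\prod_{i<j}(\xi_i-\xi_j)$. One equation is linear, so for $y$ in the image of $N$ the vector $w=y-\zeta$ has coordinate sum zero. Hence

$$\|w\|^2=\frac1n\sum_{i<j}|w_i-w_j|^2\le\kappa^2\max_{i<j}\left|\frac{y_i-y_j}{\zeta_i-\zeta_j}-1\right|^2.$$

This is (2.2). Finally, $r_0\le\kappa$ because $(\mu,\dots,\mu)$ is singular. □

**REMARK** The hyperplane condition also holds for the logarithmic barrier equations

$$c+\sum_i\frac{a_i}{b_i-a_i^Tx}=0$$

when the $a_i$ span $\mathbb C^n$.

A polynomial system may be regarded as a Laurent system, but this can reduce its radius, because a zero coordinate then counts as a breakdown. Nothing is lost when $f_i=\xi_ig_i(x)$ for all $i$, with polynomials $g_i$, and $x^*\in(\mathbb C^*)^n$. In that case Newton's iteration never leaves a coordinate hyperplane, so the two convergence domains coincide.

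## 8. Applications to approximate zeros and to the computation of the radius

A point $x_0$ is an *approximate zero* associated with $x^*$ if $\|x_j-x^*\|\le2^{1-2^j}\|x_0-x^*\|$ for all $j$ (Smale, 1986; Wang, 2000).

**THEOREM 8.1** Suppose that the hyperplane condition holds and that $\|x_0-x^*\|\le(1-\varepsilon)r$, where $0<\varepsilon<1$. Then $x_k$ is an approximate zero for every $k\ge1$ with

$$\varepsilon2^k\ge(k+1)\log D+\log(32\kappa^2/r^2).\tag{8.1}$$

Thus $O\big(\log(2/\varepsilon)+\log\log(\kappa D/r)\big)$ steps suffice, with an absolute constant.

*Proof.* By (3.5), every point of $\overline B(x^*,\rho_*)$ is an approximate zero. By (3.3) and (8.1),

$$\|x_k-x^*\|\le4\kappa D^ke^{-\varepsilon2^k}\le\frac{r^2}{8\kappa D}\le\rho_*.\qquad\square$$

In the last theorem the coefficients lie in $\mathbb Q(i)$, exponents are written in unary, and the simple zero $x^*$ is specified by a rational isolating ball. We use Tarski's (1951) decision procedure for the first-order theory of the reals. We also use Canny's (1988) theorem that existential sentences of this theory can be decided in polynomial space.

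**THEOREM 8.2**

(i) There is an algorithm which computes $r$ to any prescribed accuracy for every Laurent system, and for every polynomial system satisfying the hypothesis of Theorem 4.3.

(ii) For Laurent systems with $x^*\in\mathbb Q(i)^n$ given explicitly, relative accuracy $2^{-b}$ can be reached in space polynomial in $b$ and the input length $s$. This problem is NP-hard already for $b=O(\log s)$.

(iii) For every polynomial system one can decide whether $r=\infty$ and, if not, compute an upper bound for $r$.

*Proof.* The inequality $r_k\le\rho$ holds exactly when, for some $j\le k$, there are points $x_0,\dots,x_j$ such that $\|x_0-x^*\|\le\rho$,

$$M(x_i)(x_{i+1}-x_i)+q(x_i)p(x_i)=0\qquad(i<j),$$

and either $q(x_j)=0$ or $M(x_j)$ annihilates a unit vector. Indeed, such a sequence is a Newton orbit up to its first singular point. This is an existential sentence over the reals, so $r_k$ can be computed by bisection.

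(i) For Laurent systems, increase $k$ until the interval (1.2) is short enough. For polynomial systems, first search for $m$ and rational $\delta,\eta$ such that $\overline B(x^*,\delta)$ consists of regular points and (4.4), (4.5) hold. Each candidate is tested by a first-order sentence, and the search terminates under the hypothesis. Then use (4.2), whose proof requires only these properties.

(ii) Consider the ball about $x^*$ of radius $\frac12\min_j|\xi_j^*|$. Cramer's rule and termwise differentiation bound the Lipschitz constant of $f'(x^*)^{-1}f'$ on this ball by $2^{s^{O(1)}}$. The classical radius $2/(3L)$ therefore gives $\log(\kappa/r)\le s^{O(1)}$. By (3.4), it suffices to approximate $r_k$ for $k=b+O(\log(s+b))$. Bisection does this with polynomially many existential sentences of polynomial length.

For hardness, take a graph with $m$ vertices, a nonempty edge set $E$ and clique number $\omega$. Put

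$$h(u)=\sum_{\{i,j\}\in E}u_i^2u_j^2.$$

By Motzkin & Straus (1965), the maximum of $\sum_Et_it_j$ on the standard simplex is $\mu=\frac12(1-1/\omega)$. Hence $\mu$ is also the maximum of $|h|$ on the complex unit sphere.

For an integer $T>2$, put $u_i=\xi_i-2$ for $i\le m$ and $y=\xi_{m+1}/T$. Consider the Laurent system

$$f=\big(u,\ 1/y-1+h(u)\big)$$

at its zero $u=0$, $y=1$. One Newton step makes $u=0$ and gives

$$1-y_1=(1-y_0)^2+3y_0^2h(u),$$

where $u$ on the right is the initial value. Each later step squares $1-y$. So a starting point in the domain converges exactly when $|1-y_1|<1$.

Taking $y_0=1$ shows that $3\mu r^4\le1$, and hence $r<2$. On $B(x^*,2)$ we have $|1-y_0|<2/T$. It follows that

$$\frac{T-2}{T+2}\le3\mu r^4\le1.$$

Distinct possible values of $\mu$ differ by at least $1/(2m^2)$. With $T=100m^2$, an approximation of $r$ to $O(\log m)$ binary digits therefore determines $\omega$.

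(iii) By Corollary 5.2, $r=\infty$ exactly when $\det f'$ is constant and the polynomial map $N^n$ is constant. Both conditions are decidable. If $\det f'$ is not constant, then $r\le r_0<\infty$. In the remaining case, search for rational data satisfying the hypotheses of Theorem 5.1 and (5.1), and use (5.2). These are first-order conditions. Rational data exist because $K'$ may be replaced by any ball inside it. □

Whether $r$ itself is computable for all polynomial systems in which $x^*$ is not isolated in $W$ remains open.
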